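# Minimax Shared-Donor Inference for Many Treated Groups in Synthetic Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summaries of several synthetic Difference-in-Differences effects inherit the noise of their common donors. Hoshino and Nakakita (2026) sort such summaries into three concentration regimes and give bootstrap inference for them. Their theorems concern one estimator, a fixed number of treated groups, and a fixed position of the weights relative to the faces of the simplex. We remove these three restrictions in a Gaussian panel experiment.

For any number of groups and any linear summary, the local minimax error has the order of an own term plus a donor term plus a face term. The face term is a sorted, logarithmically weighted norm of the coefficients, and it remains when the donors are observed without error. When no single near-face group is influential and donor noise enters linearly to first order, we obtain the exact asymptotic risk and the exact length of the shortest confidence interval. These results extend to total and explained heterogeneity and their ratio, away from degenerate points.

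A single procedure covers any finite family of targets at every panel in finite samples. For one target it attains the exact optimal length without knowing the faces. In a two-donor design, the worst-case coverage of the numerical directional bootstrap tends to zero as the number of groups grows.

**Key Words:** synthetic control; donor sharing; minimax risk; uniform inference; Bernstein constant.

## 1 Introduction

A synthetic-control or synthetic Difference-in-Differences (SDID) analysis (Abadie et al., 2010; Arkhangelsky et al., 2021) may compare hundreds of treated counties or schools with one small donor pool. The reported quantity is then a mean, a slope, or a variance of the group effects. Averaging is expected to remove the noise specific to each group, and centering is expected to remove much of the noise from the donors.

Both expectations can fail when weights are close to zero. A calculation with one clipped weight shows why. Let $\mu_g=(z_g-y)_+$, where $z_g$ is measured with an own error $u_g$ and $y$ with a shared error $v$. The plug-in error of a linear summary is
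$$\sum_g\ell_g\{(z_g-y+u_g-v)_+-(z_g-y)_+\}.$$
Far from the clipping point, this equals $\sum_g\ell_g\mathbf 1\{z_g>y\}(u_g-v)$, an own term plus a donor loading. Near that point, each own error produces a bias as large as its standard deviation, and the bias depends on the unknown $z_g-y$. The loadings $\mathbf 1\{z_g>y\}$ can also line up with the signs of $\ell_g$. Neither effect averages out. We ask how much of each is unavoidable.

### 1.1 Contribution and scope

Hoshino and Nakakita (2026), henceforth HN, prove two theorems for a fixed number of groups. Their Theorem 2 describes three concentration regimes for the plug-in estimator and disclaims any minimax interpretation. Their Theorem 1 gives simultaneous inference, and their Remark 1 excludes uniformity over changing simplex faces.

Our Theorem 1 replaces the three regimes by a minimax characterization that holds for any number $G$ of groups. Suppose the coefficients have order $1/G$, the own and donor noise levels are $\sigma$ and $\sigma_D$, and $k\ge1$ groups are near a face. Under the conditions of parts (i) and (ii), and up to a second-order term, the best possible error has order
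$$\frac{\sigma}{\sqrt G}+\sigma_D|q|+\frac kG\left\{\sigma_D+\frac{\sigma}{\sqrt{\log(ek)}}\right\},\tag{1}$$
where $q$ is the donor loading of the other groups. The first two terms generate the regimes of HN. The last defines a fourth regime. Part (iii) gives exact constants for arbitrary coefficients and unequal noise levels.

Our Theorem 2 gives simultaneous intervals that are valid at every panel and for every $G$. At stable faces they are asymptotically no longer than those of HN. Proposition 3 shows that the uniformity left open by HN is false for their procedure.

A minimax statement needs a likelihood, so our error model is narrower than that of HN. We take independent Gaussian blocks with known scales, and Proposition 2 extends the exact upper bounds to sample means. The numbers of periods and donors are fixed.

### 1.2 Relation to existing work

Inference at a kink of fixed dimension is studied by Hirano and Porter (2012), Hong and Li (2018), Fang and Santos (2019), and Namkoong (2026). Canen and Song (2025) give boundary-robust inference for a simplex weight, and Cattaneo et al. (2025) give prediction intervals for several synthetic controls. Kline et al. (2020) and Bei and Navjeevan (2026) treat smooth quadratic or degenerate targets.

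The closest lower bounds concern the average absolute value of $n$ normal means. Building on Lepski et al. (1999), Cai and Low (2011) found the exact risk for bounded means. For unbounded means they found the rate $1/\log n$ but not the constant. Collier and Comminges (2019) and Polyanskiy and Wu (2019) obtain rates for other equally weighted additive functionals. We borrow from this literature the two-prior argument and its duality with best approximation. We use band-limited functions in place of polynomials, together with deconvolution kernels (Stefanski and Carroll, 1990). Sharp frequency cutoffs appear in density deconvolution (Butucea and Tsybakov, 2008).

The SDID problem has signed and unequal coefficients, multivariate kinks, and kink locations that depend on shared noisy data. We handle the first feature by choosing each group's cutoff according to its rank.

The intervals use three existing ideas: bias-aware critical values (Donoho, 1994; Armstrong and Kolesár, 2018), localization by a preliminary confidence set (Berger and Boos, 1994; Ignatiadis and Wager, 2022), and Gaussian sample duplication, as in Cai and Low (2011).

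## 2 Targets and the First-Stage Experiment

### 2.1 Targets

There are $G$ treated groups, $G_0$ donors, and $T$ periods. The population panel is $\vartheta=(x_1,\dots,x_G,c)$, with treated rows $x_g\in\mathbb R^T$ and donor panel $c$ in a compact convex set $\mathcal K\subset\mathbb R^{G_0\times T}$. We write $|\cdot|$ for the Euclidean or Frobenius norm. A comparison rule $\varphi$ assigns the effect $\mu_g=\varphi(x_g,c)$ to group $g$. The vector $\mu$ is the sampling center of HN.

The targets are the linear summaries $\theta_\ell=\ell^\top\mu$ and
$$V=G^{-1}\mu^\top M\mu,\qquad V_{\rm expl}=G^{-1}\mu^\top H_Z\mu,\qquad R^2=V_{\rm expl}/V.$$
Here $M$ is the centering matrix and $H_Z$ is the orthogonal projection on centered moderators. We set $R^2=0$ when $V=0$.

### 2.2 First-stage representation

**Assumption 1 (Panel experiment).** We observe
$$X_g=x_g+\sigma_g\varepsilon_g\quad(1\le g\le G),\qquad X_0=c+\sigma_D\varepsilon_0.$$
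The $\varepsilon_g$ are independent standard normal arrays, and $\sigma_g>0$ and $\sigma_0=\sigma_D\ge0$ are known. The map $\varphi$ is continuous and satisfies two conditions.

(F1) For each $c\in\mathcal K$, $\varphi(\cdot,c)$ is piecewise affine with finitely many polyhedral pieces. Its Lipschitz constant is at most $L$, which does not depend on $c$.

(F2) For some $\mathbf e\in\mathbb R^T$, $\varphi(x+t\mathbf e,c)=\varphi(x,c)+t$ for all $x,c,t$.

A known nonsingular serial covariance common to the treated rows, and another for the donors, can be absorbed by a change of coordinates. If $\sigma_D=0$, we treat $c$ as known, take $r_0=0$ below, and ignore conditions on $r_0/\sigma_0$.

**Definition 1 (Neighborhoods and face groups).** Fix $c^0\in\mathcal K$. Given a reference panel $\vartheta^0=(x^0_1,\dots,x^0_G,c^0)$, let
$$\mathcal N=\{\vartheta:|x_g-x_g^0|\le r_g\text{ for }g\ge1,\ |c-c^0|\le r_0\},$$
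where the donor ball lies in $\mathcal K$. Put $\bar r=\max_{g\ge0}r_g$. Let $f_g$ be the directional derivative of $\varphi(\cdot,c^0)$ at $x^0_g$. The set of *face groups* is $\mathcal F=\{g:f_g\text{ is not linear}\}$.

The neighborhood is *conic* if:

- $\varphi(x_g^0+h,c^0)=\varphi(x_g^0,c^0)+f_g(h)$ for every $g$ and $|h|\le r_g$;
- for $g\notin\mathcal F$ and each $c$ in the donor ball, $\varphi(\cdot,c)$ is affine on the ball of group $g$.

By (F1), the maps $f_g$ belong to a finite family determined by $c^0$. Constants denoted by $C$ may change from line to line. They may depend on $\varphi$, $\mathcal K$, $c^0$, the confidence level, and other explicitly fixed quantities. They never depend on $G$, the noise levels, the coefficients, the reference rows, or the radii.

### 2.3 Hard-simplex SDID implementation

Let $P$ subtract the mean of a vector. The donor and time weights of HN minimize
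$$|P(c_{\rm pre}^\top w-x_{\rm pre})|^2+\zeta_1(c)|w|^2\qquad\text{and}\qquad|P(c_{\rm pre}w'-\bar c_{\rm post})|^2+\zeta_2(c)|w'|^2$$
over probability simplices. Let $d(c)$ equal $-w'$ in the pre-period and the uniform weights in the post-period. Then
$$\varphi(x,c)=d(c)^\top\{x-c^\top w(x,c)\}.$$
We assume that the ridges $\zeta_1,\zeta_2$ are positive and twice continuously differentiable near $\mathcal K$.

Call a conic neighborhood *regular* if its reference rows lie in a fixed bounded set, $\bar r\le1$, and the supports of the time weights and of the donor weights of each $g\notin\mathcal F$ are constant on it. Its donor loading is
$$q=\sum_{g\notin\mathcal F}\ell_g\nabla_c\varphi(x^0_g,c^0),\tag{2}$$
with the derivative taken at these supports. When $\mathcal F$ is empty, $-q$ is the loading $D^\top\ell$ of HN, including the response of the weights.

**Proposition 1 (Hard-simplex implementation).**

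(i) The SDID map is continuous and satisfies (F1) and (F2).

(ii) There is $r_*>0$ with the following property. For every $x\in\mathbb R^T$ and $0<r\le r_*$, there are $x^0$ and $r'\in[r,Cr]$ such that $|x-x^0|\le r'/2$ and the first conic condition holds at $x^0$ with radius $r'$.

(iii) On a regular neighborhood, $|\mu_g-\mu_g^0|\le C\bar r$ and
$$|\theta_\ell(x,c)-\theta_\ell(x,c')-q^\top(c-c')|\le C|c-c'|\,(\|\ell_{\mathcal F}\|_1+\bar r\|\ell\|_1).\tag{3}$$

*Proof.* See Supplementary Appendix A.

By part (ii), when the donors are known, every treated panel lies well inside a conic neighborhood.

## 3 Minimax Shared-Donor Inference

### 3.1 Own, donor, and face scales

Fix $\alpha\in(0,1/4)$. For a target $\theta$, define
$$\mathcal R=\inf_{\hat\theta}\sup_{\mathcal N}\{E(\hat\theta-\theta)^2\}^{1/2},\qquad \mathcal H=\inf\Big\{h:\inf_{\mathcal N}P(|\hat\theta-\theta|\le h)\ge1-\alpha\text{ for some }\hat\theta\Big\}.$$
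The estimators may use the whole observed panel and may be randomized. Let $h_\alpha(v,b)$ be the $(1-\alpha)$-quantile of $|N(b,v^2)|$.

**Definition 2 (Bernstein constant of a face).** For a positively homogeneous Lipschitz function $f$ on $\mathbb R^T$, let
$$\beta(f)=\inf_p\|f-p\|_\infty.$$
The infimum is over continuous $p$ of at most linear growth whose spectrum lies in the closed unit ball. The spectrum is the support of the distributional Fourier transform, with $\hat u(t)=\int e^{-it^\top x}u(x)\,dx$.

This constant is finite and vanishes exactly when $f$ is linear (Lemma B.1). On the line, a theorem of Bernstein identifies $\beta(|\cdot|)$ with the classical constant $\beta_*\approx0.28017$ (see Lubinsky, 2007).

Let $a_1\ge a_2\ge\cdots$ be the numbers $|\ell_g|\sigma_g\beta(f_g)$, $g\in\mathcal F$, in decreasing order, with $a_1=0$ if $\mathcal F$ is empty. The own, face, and donor scales are
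$$\mathfrak o^2=\sum_g\ell_g^2\sigma_g^2\operatorname{Lip}(f_g)^2,\qquad \mathfrak f=\sum_j\frac{a_j}{\sqrt{\log(ej)}},$$
$$\mathfrak d=\sup\{|\theta_\ell(x,c)-\theta_\ell(x,c')|:(x,c),(x,c')\in\mathcal N,\ |c-c'|\le\sigma_D\}.$$

For a general target $\theta$ and any vectors $\ell$ and $q$, put $v^2=\mathfrak o^2+\sigma_D^2|q|^2$ and
$$\Delta=\sup_{\mathcal N}\Big|\theta(\vartheta)-\theta(\vartheta^0)-\sum_g\ell_gf_g(x_g-x^0_g)-q^\top(c-c^0)\Big|.$$
For $\theta_\ell$ on a conic neighborhood with known donors, $\Delta=0$. On a regular neighborhood with $q$ from (2), inequality (3) gives $\Delta\le Cr_0(\|\ell_{\mathcal F}\|_1+\bar r\|\ell\|_1)$.

Finally, let $\lambda$ stack the blocks $\sigma_Dq$ for the donors, $\ell_g\sigma_g\nabla f_g$ for $g\notin\mathcal F$, and zero for $g\in\mathcal F$.

### 3.2 Concentration regimes over all estimators

**Theorem 1 (Minimax shared-donor regimes).** Suppose Assumption 1 holds.

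(i) There is $C$ such that, for every linear target and every conic neighborhood with $r_g\ge C\sigma_g\sqrt{\log(eG)}$ for $g\ge1$,
$$C^{-1}(\mathfrak o+\mathfrak d+\mathfrak f)\le\mathcal R,\ \mathcal H\le C(\mathfrak o+\mathfrak d+\mathfrak f).$$

(ii) Consider SDID with ridges that are unchanged when one vector is added to all donor rows. There is $C$ such that, on every regular neighborhood with $\min_{g\ge0}r_g\ge C\sigma_D$ and with $q$ from (2),
$$\mathfrak d\ge C^{-1}\sigma_D\|\ell_{\mathcal F}\|_1,\qquad \big|\mathfrak d-\sigma_D|q|\big|\le C\sigma_D(\|\ell_{\mathcal F}\|_1+\bar r\|\ell\|_1).$$
Thus $\mathfrak d$ has order $\sigma_D(|q|+\|\ell_{\mathcal F}\|_1)$, up to the second-order term $\sigma_D\bar r\|\ell\|_1$.

(iii) Let $G$, the noise levels, the reference rows, the radii, and the target vary along any sequence with $v+\mathfrak f>0$ and
$$\min_{g\ge0}\frac{r_g}{\sigma_g\sqrt{\log(eG)}}\to\infty,\qquad a_1+\Delta=o(v+\mathfrak f).\tag{4}$$
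Then
$$\mathcal R^2=\{1+o(1)\}\,(\mathfrak o^2+\sigma_D^2|q|^2+\mathfrak f^2),\qquad \mathcal H=\{1+o(1)\}\,h_\alpha(v,\mathfrak f).$$

(iv) Consider SDID on a regular neighborhood. Let $\theta$ be $V$, $V_{\rm expl}$, or $R^2$, the last with $V(\mu^0)$ above a fixed positive bound. Let $\ell$ be the gradient of $\theta$ at $\mu^0$. Then $\mathcal R$, $\mathcal H$, and $\Delta$ differ from their values for $\theta_\ell$ by at most $C\bar r^2$.

*Proof.* See Supplementary Appendix B.

Without face groups, the theorem turns the regimes of HN into statements about every estimator. If $\mathfrak d$ stays away from zero, no estimator is uniformly consistent. If $\sigma_D|q|$ is comparable to $\mathfrak o$, part (iii) shows that no fraction of the donor variance can be removed. If $\sigma_D|q|=o(\mathfrak o)$, the donors have no first-order cost.

Face groups contribute through $|\ell_g|$, so centering cannot cancel them. Parts (i) and (ii) give (1) when $|\ell_g|\asymp1/G$ and $\sigma_g=\sigma$. With known donors, the rate $\sigma/\sqrt G$ is attainable if and only if
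$$k=O(\sqrt{G\log G}).$$
Under (4), $\mathcal R/\mathfrak o\to1$ if and only if $k=o(\sqrt{G\log G})$. When $\sigma_D\asymp\sigma$, part (ii) shows that the root-$G$ rate requires $k=O(\sqrt G)$.

**Remark 1 (The conditions).** Part (i) places no restriction on the noise levels beyond the existence of the neighborhood. It covers fixed $G$ with influential face groups. The ridge condition is used only in part (ii). It holds for fixed ridges and for ridges computed after removing period means. The donor ridge of HN is not exactly of this form, and for it part (i) applies with $\mathfrak d$ itself.

### 3.3 Uniform reporting without knowledge of the faces

The estimator behind Theorem 1(iii) uses the reference panel. The following procedure does not. Fix targets $\theta_1,\dots,\theta_J$ that are bounded on bounded sets, and numbers $\delta\in(0,\alpha)$, $\kappa\in(0,1]$, and $\iota>0$.

*Splitting.* Let $Y$ stack the blocks $X_g/\sigma_g$, $0\le g\le G$, and draw an independent standard normal $\xi$. The arrays
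$$Y^p=Y+\xi/\kappa,\qquad Y^m=(Y-\kappa\xi)/\sqrt{1+\kappa^2}$$
are independent, and $Y^m$ has identity covariance.

*Localization.* Round each coordinate of $Y^p$ to the nearest integer. Let $\widehat U$ contain the panels whose blocks $x_g/\sigma_g$ and $c/\sigma_D$ all lie within
$$\varrho=2\kappa^{-1}\Big[\sqrt{G_0T}+\sqrt{2\log\{(G+1)/\delta\}}\Big]$$
of the rounded blocks. This set takes countably many values $U$.

*Certification.* Consider additive rules $S_j(y)=s_{j0}+\lambda_j^\top y+\sum_{g\ge1}s_{jg}(y_g)$, and put
$$n_j^2=\sum_g\operatorname{Lip}(s_{jg})^2,\qquad b_j=\sup_{\vartheta\in U}|E_\vartheta S_j(Y^m)-\theta_j(\vartheta)|.$$
Call the intervals $S_j(Y^m)\pm h_j$ *certified on $U$* if, for some $t>0$ and all constants $|e_j|\le b_j$,
$$P\{|\lambda_j^\top\xi+e_j|+tn_j\le h_j\text{ for all }j\}\ge1-\alpha+\delta+2Je^{-t^2/2}.\tag{5}$$
Choose positive weights $\hat v_j(U)$. For each $U$, fix a certified family with $h_j$ proportional to $\hat v_j(U)$, such that each $h_j$ is within $\iota$ of its infimum over such families. Report the family belonging to $\widehat U$.

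**Theorem 2 (Uniform and adaptive reporting).** Suppose Assumption 1 holds.

(i) For every $G$ and every panel, the reported intervals cover $\theta_1,\dots,\theta_J$ simultaneously with probability at least $1-\alpha$. The family may include $V$, $V_{\rm expl}$, and $R^2$.

For the remaining parts, let $\delta,\kappa\to0$ and $4\varrho\le\min_{g\ge0}r_g/\sigma_g$. Suppose each target satisfies (4) on $\mathcal N$ and has $\iota=o(v+\mathfrak f)$. Let the true panel lie in $\mathcal N_{1/2}$, the neighborhood with halved radii.

(ii) If $J=1$, then $h_1\le\{1+o(1)\}h_\alpha(v,\mathfrak f)$ with probability at least $1-\delta$, uniformly on $\mathcal N_{1/2}$.

(iii) Let $J$ be fixed, and suppose $\mathfrak f_j=o(v_j)$ and $\hat v_j(\widehat U)/v_j\to_p1$ for each $j$. With $\lambda_j$ as in Section 3.1, let $c^{\max}$ be the $(1-\alpha)$-quantile of $\max_j|\lambda_j^\top\xi|/|\lambda_j|$. Then $h_j\le\{c^{\max}+o_p(1)\}v_j$.

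*Proof.* See Supplementary Appendix B.

The bound in part (ii) is optimal even among random-length intervals built for $\mathcal N_{1/2}$. Suppose such an interval has half-length at most $h$ with probability tending to one uniformly. Its midpoint plus or minus $h$ then has coverage at least $1-\alpha-o(1)$. Theorem 1(iii) and continuity in $\alpha$ give $h\ge\{1-o(1)\}h_\alpha(v,\mathfrak f)$.

For fixed $G$ and stable faces, take $\hat v_j$ to be the delta-method standard error at the center of $\widehat U$. Then $c^{\max}v_j$ is the limiting half-length in Theorem 1(i) of HN, so uniformity has no first-order cost there.

### 3.4 Sample means and causal targets

**Proposition 2 (Non-Gaussian errors).** Let $\varepsilon_g=N_g^{-1/2}\sum_{i\le N_g}U_{gi}$ for $0\le g\le G$. Suppose the $U_{gi}$ are independent, centered, and uniformly bounded, and $\operatorname{Var}(\varepsilon_g)=I$. If $\log^3(eG)=o(\min_gN_g)$, both upper bounds in Theorem 1(iii) continue to hold.

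*Proof.* See Supplementary Appendix B.

As in HN, $\mu$ differs from the causal effect vector by counterfactual mismatch. Our lower bounds apply to the causal summaries even when that mismatch is known to be zero. If the mismatch of group $g$ is bounded by $B_g$, a linear interval must be widened by $\sum_g|\ell_g|B_g$ on each side.

## 4 A Two-Donor Design

Take two pre-periods, one post-period, and donor rows $(1,-1,2)$ and $(-1,1,-2)$. Assume $\zeta_2(c^0)<4$, as holds for the ridge of HN. Appendix C shows that, for a row $x=(x_{(1)},x_{(2)},x_{(3)})$,
$$\varphi(x,c^0)=x_{(3)}-x_{(1)}-\operatorname{clip}_{[-1,1]}\{\kappa_0(x_{(1)}-x_{(2)})\},\qquad\kappa_0=\frac2{4+\zeta_1(c^0)}.\tag{6}$$
Place every reference row on the face $\kappa_0(x_{(1)}-x_{(2)})=1$ and let $\sigma_g=s$. Then $\beta(f_g)=\bar\beta:=\kappa_0\beta_*/\sqrt2$.

Suppose the donors are known, $G\to\infty$, and $s\log^{3/2}G\to0$. Choose common radii $\bar r$ with $s\sqrt{\log G}\ll\bar r$ and $\bar r^2\ll s/\sqrt{\log G}$. Theorem 1 gives
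$$\mathcal R\sim\frac{\bar\beta s}{\sqrt{\log G}}\quad\text{if all }|\ell_g|=\frac1G,\qquad\qquad \mathcal R\sim\frac{2\bar\beta s}{\sqrt{\log G}}\cdot\frac1G\sum_g|\mu^0_g-\bar\mu^0|\quad\text{for }V.$$
The second formula assumes bounded reference rows and a mean absolute deviation bounded away from zero.

**Proposition 3 (Nonuniformity of the numerical directional bootstrap).** Let $G$ be even and let all groups share one reference row on this face. Let $\ell_g=1/G$ for half of the groups and $-1/G$ for the rest. Let $\sigma_D=\rho s$ for any fixed $\rho\ge0$. There are panels with $c=c^0$ and $|x_g-x_g^0|\le s$ at which the interval $I$ of HN, Theorem 1(i), satisfies
$$\lim_{G\to\infty}\ \limsup_{s\to0}\ P(\theta_\ell\in I)=0.$$

*Proof.* See Supplementary Appendix C.

This contrast is centered, and its fixed-weight donor loading at the reference panel is exactly zero.

## 5 Discussion

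The donor loading describes the attainable precision completely when the faces are stable. Near faces, two further costs appear. Donor noise enters through the absolute coefficients, and own noise leaves a bias that can be reduced only by a logarithmic factor. The exact size of the second cost is determined by the Bernstein constants of the directional derivatives.

Three questions remain open. We obtain only the order of the risk when donor noise passing through the faces is of first order. The heterogeneity intervals are valid at $V=0$, but we do not prove that they are shortest there. Finally, we give no algorithm for the optimization in Section 3.3. Coverage requires only a certified family, while the length guarantees require a nearly optimal one.

# Supplementary Material

## A The Hard-Simplex SDID Map

*Proof of Proposition 1.* (i) Up to a constant, the donor criterion is $w^\top Q(c)w-2b(x,c)^\top w$. Here $b$ is linear in $x$, and $Q\succeq\underline\zeta I$ on $\mathcal K$ for some $\underline\zeta>0$. Adding the variational inequalities for two such programs gives
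$$\underline\zeta|w-\tilde w|\le|b-\tilde b|+\|Q-\tilde Q\|_{\rm op}.$$
The same holds for the time weights. Hence $\varphi$ is Lipschitz in $x$ uniformly over $\mathcal K$, and Lipschitz in $c$ for bounded $x$.

For a support $I$, let $w_I(x,c)$ minimize the criterion over the affine hull of the corresponding face. It is affine in $x$ and twice continuously differentiable in $(x,c)$, and it equals $w$ whenever $w$ has support $I$. The set of $x$ for which $w_I$ satisfies the KKT inequalities is a polyhedron, and these polyhedra cover $\mathbb R^T$. This proves (F1). For (F2), take the indicator of the post-period.

(ii) Choose hyperplanes $\Pi_1,\dots,\Pi_n$ such that $\varphi(\cdot,c^0)$ is affine on each cell of their arrangement. By linear algebra there are $t_*>0$ and $A\ge1$ with the following property. If some of the hyperplanes lie within distance $t\le t_*$ of a point, they have a common point within distance $At$ of it.

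Put $t_i=(4A)^ir$ and $r_*=t_*(4A)^{-n-1}$. The sets of hyperplanes within $t_i$ of $x$ increase with $i$. They therefore coincide at $i$ and $i+1$ for some $i\le n$. Let $x^0$ be a common point of these hyperplanes within $At_i$ of $x$, with $x^0=x$ if there are none, and set $r'=2At_i$. Every other hyperplane is farther than $3At_i$ from $x^0$. Thus $\varphi(\cdot,c^0)$ is affine along each radius of the ball of radius $r'$ around $x^0$, which is the first conic condition.

(iii) The bound on $\mu_g$ and the contribution of the face groups to (3) follow from the Lipschitz bounds. For $g\notin\mathcal F$, $\varphi$ agrees on the neighborhood with one of finitely many twice continuously differentiable functions. Its gradient in $c$ thus differs from the reference gradient by at most $C\bar r$. Integrating along the segment from $c'$ to $c$ proves (3). ∎

## B Proofs and Auxiliary Results

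### B.1 Band-limited approximation

Let $\mathcal W$ be the space of real Schwartz functions whose Fourier transform vanishes on the closed unit ball. For an integrable $u$, write $u_\omega(y)=\omega^Tu(\omega y)$. Let $\gamma_\tau$ be the $N(0,\tau I_T)$ density.

Given $\eta\in(0,1)$, fix a smooth, real, even function $\psi$ that equals one near the unit ball and is supported in $\{|t|^2\le1+\eta/2\}$. Let $\hat\Psi=\psi$. Constants in this appendix may depend on $\eta$.

**Lemma B.1 (Duality).** For positively homogeneous Lipschitz $f$,
$$\beta(f)=\sup\Big\{\int fu:u\in\mathcal W,\ \|u\|_1\le1\Big\}<\infty.$$
The infimum defining $\beta(f)$ is attained by a smooth Lipschitz function $p$. Moreover, $\beta(f)=0$ if and only if $f$ is linear.

*Proof.* Convolving $f$ with a Schwartz kernel of integral one and spectrum in the unit ball shows that $\beta(f)<\infty$. Denote the supremum by $\beta'$.

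Let $p$ be admissible, $u\in\mathcal W$, and $\omega>1$. The transform of $u_\omega$ vanishes near the spectrum of $p$, so
$$\omega^{-1}\int fu=\int(f-p)u_\omega\le\|f-p\|_\infty\|u\|_1.$$
Letting $\omega\downarrow1$ gives $\beta'\le\beta(f)$.

By the Hahn–Banach theorem in $L^1$, there is $b\in L^\infty$ with $\|b\|_\infty=\beta'$ and $\int(f-b)u=0$ for all $u\in\mathcal W$. Hence $p=f-b$ has spectrum in the unit ball and equals the smooth function $p*\Psi$ almost everywhere. This proves equality and attainment. The gradient $\nabla p=(\nabla f)*\Psi-b*\nabla\Psi$ is bounded.

If $\beta(f)=0$, then $f=p$ is homogeneous and differentiable at zero, hence linear. Conversely, a linear function is admissible. ∎

**Lemma B.2 (Deconvolution).** For $\omega>0$, define $K^\omega$ by $\widehat{K^\omega}(t)=\psi(t/\omega)e^{|t|^2/2}$. For every Lipschitz $F$ and standard normal $\varepsilon$,
$$\operatorname{Lip}(F*K^\omega)\le Ce^{(1+\eta)\omega^2/2}\operatorname{Lip}(F),\qquad|E(F*K^\omega)(y+\varepsilon)-F(y)|\le C\operatorname{Lip}(F)/\omega.$$
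The last difference is zero if the spectrum of $F$ lies in the ball of radius $\omega$.

*Proof.* By dilation, $\|K^\omega\|_1$ is the $L^1$ norm of the inverse transform of $\psi(t)e^{\omega^2|t|^2/2}$. Integrating by parts $T+1$ times bounds it by
$$C(1+\omega)^{2T+2}e^{(1+\eta/2)\omega^2/2}\le Ce^{(1+\eta)\omega^2/2}.$$
Since $K^\omega*\gamma_1=\Psi_\omega$, the expectation is $(F*\Psi_\omega)(y)$. The remaining claims follow from $\int\Psi=1$, from $\int|y||\Psi(y)|\,dy<\infty$, and from $\psi=1$ near the unit ball. ∎

**Lemma B.3 (Sorted coefficients).** For every $\epsilon\in(0,1]$ and $\eta'>0$, there is $C=C(\epsilon,\eta')$ such that
$$\Big(\sum_ja_j^2j^{1-\epsilon}\Big)^{1/2}\le\eta'\mathfrak f+Ca_1.$$

*Proof.* Put $A=\sum_ja_jj^{-\epsilon/2}$. Its terms decrease, so $a_jj^{1-\epsilon/2}\le A$ for all $j$. Multiplying by $a_jj^{-\epsilon/2}$ and summing bounds the left side by $A$. Finally, $j^{-\epsilon/2}\le\eta'/\sqrt{\log(ej)}$ for all but finitely many $j$. ∎

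### B.2 Least favorable priors

**Lemma B.4 (One face group).** Let $f$ be positively homogeneous, Lipschitz, and nonlinear. There is $C$ such that, for every $\omega\ge C$, there are probability measures $\pi_\pm$ on $\mathbb R^T$ satisfying:

(a) $\int f\,d(\pi_+-\pi_-)\ge2(1-\eta)\beta(f)/\omega$;

(b) $\chi^2(\pi_+*\gamma_1,\pi_-*\gamma_1)\le Ce^{-\omega^2/(1+\eta)}$, and the same with the arguments exchanged;

(c) $\pi_\pm(|y|>r)\le Ce^{-r^2/C}$ for all $r>0$.

*Proof.* By Lemma B.1, choose $u\in\mathcal W$ with $\|u\|_1=1$ and $\int fu>(1-\eta/2)\beta(f)$. Choose $s$ such that $\tau=s/(1+s)>1/(1+\eta)$. Define the signed density
$$\nu(y)=u_\omega(y)e^{-|y|^2/(2s)}.$$
The identity $\gamma_s(y)\gamma_1(z-y)=\gamma_{1+s}(z)\gamma_\tau(y-\tau z)$ gives
$$(\nu*\gamma_1)(z)=(2\pi s)^{T/2}\gamma_{1+s}(z)\,(u_\omega*\gamma_\tau)(\tau z).$$
By Fourier inversion, $\|u_\omega*\gamma_\tau\|_\infty\le\int_{|t|>\omega}e^{-\tau|t|^2/2}dt$. Therefore
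$$|\nu*\gamma_1|\le\epsilon_\omega\gamma_{1+s},\qquad\Big|\int\nu\Big|\le\epsilon_\omega,\qquad\epsilon_\omega=Ce^{-\omega^2/\{2(1+\eta)\}},$$
where the second bound follows by integrating the first.

Since $\int u=0$, the positive and negative parts $\nu_\pm$ have masses $m_\pm\le1/2$. Set
$$\pi_\pm=(2-\eta)\nu_\pm+\{1-(2-\eta)m_\pm\}\gamma_s.$$
These are probability densities. They satisfy (c) because $\nu_\pm(|y|>r)\le e^{-r^2/(2s)}$. Their difference is $(2-\eta)\{\nu-(\int\nu)\gamma_s\}$.

The two Gaussian mixtures thus differ pointwise by at most $4\epsilon_\omega\gamma_{1+s}$, and each is at least $(\eta/2)\gamma_{1+s}$. Both divergences are at most $32\epsilon_\omega^2/\eta$, which proves (b).

By homogeneity and dominated convergence,
$$\omega\int f\nu=\int f(x)u(x)e^{-|x|^2/(2s\omega^2)}dx\longrightarrow\int fu.$$
Since $\omega\epsilon_\omega\to0$ and $(1-\eta/2)^2\ge1-\eta$, (a) holds for large $\omega$. ∎

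From now on we center the standardized variables at the reference panel. Thus $y_g=(x_g-x^0_g)/\sigma_g$, $y_0=(c-c^0)/\sigma_D$, and $Y=y+\varepsilon$. On $\mathcal N$,
$$\Big|\theta-\theta(\vartheta^0)-\lambda^\top y-\sum_{g\in\mathcal F}\ell_g\sigma_gf_g(y_g)\Big|\le\Delta.\tag{7}$$
Because the $f_g$ lie in a finite family, $\beta(f_g)$ is bounded above and away from zero on $\mathcal F$. For the same reason, the constants in Lemma B.4 are uniform in $g$.

**Lemma B.5 (Joint lower bound).** Fix $\eta\le1/4$ and $\delta\in(0,1/18)$ with $\alpha+3\delta<1/4$. There is $C$ with the following property. Suppose $r_g\ge C\sigma_g\sqrt{\log(eG)}$ for $g\ge1$, and either $r_0\ge C\sigma_D$ or $q=0$. Put $v_1=|\lambda|/\sqrt{1+\eta}$ and $\Delta'=\Delta+C\|a\|_2$. Then, for some $m\ge\max\{0,(1-2\eta)\mathfrak f-Ca_1\}$,
$$\mathcal R\ge(1-\sqrt{18\delta})^{1/2}(v_1^2+m^2)^{1/2}-\Delta',\qquad\mathcal H\ge h_{\alpha+3\delta}(v_1,m)-\Delta'.$$

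*Proof.* *The prior.* Let $S$ be a fair sign. Given $S$, draw the face groups independently. If $g$ has rank $j>j_0$ in the ordering of the $a_j$, draw $y_g$ from $\pi_{S\operatorname{sign}(\ell_g)}$, constructed for $f_g$ with
$$\omega_j=(1+\eta)\sqrt{\log(ej)}.$$
Here $\operatorname{sign}(0)=1$. Set $y_g=0$ for the first $j_0$ ranks. Independently draw $t\sim N(0,1/\eta)$, and let the donor and non-face blocks of $y$ be those of $t\lambda/|\lambda|$, or zero if $\lambda=0$. By Lemma B.4(c) and a union bound, $P(\vartheta\notin\mathcal N)\le\delta$ when $C$ is large.

*The sign is hidden.* The $\chi^2$ divergence at rank $j$ is at most $C(ej)^{-1-\eta}$, which is summable. It bounds the Kullback–Leibler divergence, which is additive. By Pinsker's inequality, a fixed large $j_0$ makes the total variation distance between the laws of $Y_{\mathcal F}$ given $S=\pm1$ at most $\delta$. Given $Y_{\mathcal F}$, couple $S$ maximally with a fair sign $S'$. Then $S'$ is independent of $(Y,t)$, and $P(S'\ne S)\le\delta$.

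*The target.* The face sum in (7) has conditional mean $m_0+mS$ given $S$, for a constant $m_0$. By Lemma B.4(a),
$$m\ge(1-\eta)\sum_{j>j_0}a_j/\omega_j\ge(1-2\eta)\mathfrak f-j_0a_1.$$
By Lemma B.4(c), its conditional variance is at most $C\|a\|_2^2$. It therefore lies within $C\|a\|_2$ of its conditional mean with probability at least $1-\delta$.

Normal conjugacy gives $\lambda^\top y=E(\lambda^\top y\mid Y)+v_1Z$, where $Z$ is standard normal and independent of $(Y,S')$. Hence there is an event $\mathcal A$ with $P(\mathcal A)\ge1-3\delta$ on which $\vartheta\in\mathcal N$ and
$$|\theta-A_0(Y)-W|\le\Delta',\qquad W=v_1Z+mS',$$
for some function $A_0$. The variable $W$ is independent of $Y$. For any estimator, write $A=\hat\theta-A_0(Y)$, absorbing its randomization into $Y$.

*Squared error.* Let $\delta(Y)=P(\mathcal A^c\mid Y)$, and let $(W',\mathcal A')$ be a conditionally independent copy of $(W,\mathcal A)$. Since $EW^4\le3(EW^2)^2$, we have $E(W-W')^4\le12(EW^2)^2$. The variance identity for a subprobability measure and the Cauchy–Schwarz inequality give
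$$E\{(A-W)^2\mathbf 1_{\mathcal A}\mid Y\}\ge\tfrac12E\{(W-W')^2\mathbf 1_{\mathcal A\cap\mathcal A'}\mid Y\}\ge EW^2\{1-\sqrt{6\delta(Y)}\}.$$
The maximal mean squared error on $\mathcal N$ is at least $E\{(\hat\theta-\theta)^2\mathbf 1_{\mathcal A}\}$. Jensen's and Minkowski's inequalities now give the bound on $\mathcal R$.

*Intervals.* If $\hat\theta\pm h$ has coverage $1-\alpha$ on $\mathcal N$, then
$$P(|W-A|\le h')\ge1-\alpha-3\delta>3/4,\qquad h'=h+\Delta'.$$
By independence, the same holds for some constant $A$. Each of $\{W\ge m\}$ and $\{W\le-m\}$ has probability at least $1/4$, so $h'-|A|\ge m$.

The variable $W$ is symmetric, and its upper tail function is convex on $[m,\infty)$. Thus
$$P(|W|>h')\le P(W>h'+A)+P(W>h'-A)\le\alpha+3\delta.$$
Since $|W|$ has the law of $|N(m,v_1^2)|$, the bound on $\mathcal H$ follows. ∎

### B.3 Proof of Theorem 1

For the upper bounds, give the face group of rank $j$ the frequency
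$$\omega'_j=\sqrt{\log(ej)}/(1+\eta).$$
Then $e^{(1+\eta)\omega_j'^2}=(ej)^{1/(1+\eta)}$. By Lemma B.3, for every $\eta'>0$,
$$\Big(\sum_ja_j^2e^{(1+\eta)\omega_j'^2}\Big)^{1/2}\le\eta'\mathfrak f+C(\eta,\eta')a_1.\tag{8}$$
We also use $\operatorname{Var}\{F(y+\varepsilon)\}\le T\operatorname{Lip}(F)^2$ for functions on $\mathbb R^T$.

*Part (i).* Markov's inequality gives $\mathcal H\le\mathcal R/\sqrt\alpha$. It suffices to bound $\mathcal R$ above and $\mathcal H$ below. Take $\eta=1/4$.

Let $\tilde c$ be the projection of $X_0$ on the donor ball, so that $|\tilde c-c|\le\sigma_D|\varepsilon_0|$. Dividing the segment from $c$ to $\tilde c$ into pieces of length at most $\sigma_D$ gives
$$|\theta_\ell(x,\tilde c)-\theta_\ell(x,c)|\le(1+|\varepsilon_0|)\mathfrak d.$$

Condition on $\tilde c$. For $g\notin\mathcal F$, evaluate at $X_g$ the affine function that agrees with $\varphi(\cdot,\tilde c)$ on the ball of group $g$. This is unbiased for $\varphi(x_g,\tilde c)$ and has variance at most $L^2\sigma_g^2$. For the face group of rank $j$, use $(F_g*K^{\omega'_j})(Y_g)$, where $F_g(y)=\varphi(x^0_g+\sigma_gy,\tilde c)$.

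Sum these estimates with weights $\ell_g$. By Lemma B.2, the conditional bias for $\theta_\ell(x,\tilde c)$ is at most $C\mathfrak f$. Condition (F2) gives $\operatorname{Lip}(f_g)\ge1/|\mathbf e|$. Together with (8) and $a_1\le\mathfrak f$, this bounds the conditional standard deviation by $C(\mathfrak o+\mathfrak f)$. The upper bound follows.

For the lower bound, two panels at standardized distance at most one have laws within total variation $1/2<1-2\alpha$. A valid interval covers both target values with positive probability, so $2\mathcal H$ is at least their difference. Moving only $c$ gives $2\mathcal H\ge\mathfrak d$. Comparing $y=0$ with
$$y_g=\frac{\ell_g\sigma_g}{(\sum_h\ell_h^2\sigma_h^2)^{1/2}}\frac{\mathbf e}{|\mathbf e|},\qquad y_0=0,$$
gives $\mathcal H\ge\mathfrak o/C$.

Finally, apply Lemma B.5 to the subset $c=c^0$ with $q=0$, where $\Delta=0$. Since $h_{\alpha+3\delta}(v_1,m)\ge m$ and $a_1\le\|a\|_2\le C\mathfrak o$, we obtain $\mathcal H\ge\mathfrak f/2-C\mathfrak o$. The three lower bounds together prove (i).

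*Part (ii).* The second inequality follows from (3) and $r_0\ge\sigma_D$.

For the first, the ridge condition and $\mathbf 1^\top w=1$ imply that adding one vector to the treated row and to all donor rows leaves both programs and the effect unchanged. Hence
$$\varphi(x,c^0-\mathbf 1h^\top)=\varphi(x+h,c^0).$$
Each nonlinear map in the finite family has two full-dimensional cones on which its gradients differ. Choose a unit vector $z$ that is orthogonal to none of these finitely many differences. Put $t=\sigma_D/\sqrt{G_0}$ and $c'=c^0-t\mathbf 1z^\top$, so that $|c'-c^0|=\sigma_D$.

For $g\in\mathcal F$, choose $h_g^+$ of norm at most $Ct$ such that the segment $h_g^++[0,t]z$ lies in the cone with the larger value of $\ell_gz^\top\nabla f_g$. Choose $h_g^-$ in the same way in the other cone. Set $h_g^\pm=0$ for $g\notin\mathcal F$. The two increments
$$\theta_\ell(x^0+h^\pm,c')-\theta_\ell(x^0+h^\pm,c^0)=\sum_g\ell_g\{f_g(h_g^\pm+tz)-f_g(h_g^\pm)\}$$
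differ by at least $t\|\ell_{\mathcal F}\|_1/C$. Each has absolute value at most $\mathfrak d$, which proves the claim.

*Part (iii).* By Lemma B.3 with $\epsilon=1$ and by (4), $\|a\|_2=o(v+\mathfrak f)$. Consequently $0\le v-|\lambda|\le C\|a\|_2=o(v+\mathfrak f)$.

The function $h_\alpha(v,b)$ is continuous in all its arguments, homogeneous of degree one in $(v,b)$, nondecreasing in $b$, and positive away from $(v,b)=0$. Divide the bounds of Lemma B.5 by $v+\mathfrak f$, pass to the limit, and then let $\eta,\delta\downarrow0$. This proves both lower bounds.

For the upper bounds, fix $\eta$ and let $p_g$ be the best approximant of $f_g$ from Lemma B.1. For the face group of rank $j$, put $\tilde p_g(y)=p_g(\omega_j'y)/\omega_j'$. This function has the same Lipschitz constant as $p_g$ and has spectrum in the ball of radius $\omega'_j$. By homogeneity, $\|\tilde p_g-f_g\|_\infty=\beta(f_g)/\omega'_j$. Define
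$$\hat\theta=\theta(\vartheta^0)+\lambda^\top Y+\sum_{g\in\mathcal F}\ell_g\sigma_g(\tilde p_g*K^{\omega'_j})(Y_g).\tag{9}$$

By Lemma B.2 and (7), its bias on $\mathcal N$ is at most $(1+\eta)\mathfrak f+\Delta$ in absolute value. Let $n^2$ be the sum of the squared Lipschitz constants of the face terms. Lemma B.2, (8), and (4) give $n=o(v+\mathfrak f)$. The linear and face terms are independent, so
$$\mathcal R^2\le|\lambda|^2+Tn^2+\{(1+\eta)\mathfrak f+\Delta\}^2.$$
Chebyshev's inequality for the face terms gives, for any $\delta\in(0,\alpha)$,
$$\mathcal H\le h_{\alpha-\delta}\{|\lambda|,(1+\eta)\mathfrak f+\Delta\}+n\sqrt{T/\delta}.$$
Pass to the limit and let $\eta,\delta\downarrow0$.

*Part (iv).* Put $z=M\mu/\sqrt G$. Proposition 1(iii) gives $|z-z^0|\le C\bar r$. The first-order remainders of $V=|z|^2$ and $V_{\rm expl}=|H_Zz|^2$ are at most $|z-z^0|^2$.

The ratio has gradient at most $C/|z|$ and Hessian at most $C/|z|^2$. Its remainder is therefore at most $C|z-z^0|^2/|z^0|^2$. This follows from Taylor's theorem when $|z-z^0|\le|z^0|/2$, and from $0\le R^2\le1$ otherwise. In each case $\theta-\theta_\ell$ is within $C\bar r^2$ of a constant on $\mathcal N$, which proves the claim. ∎

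### B.4 Proof of Theorem 2

*Part (i).* The pilot noise has standard deviation at most $\sqrt2/\kappa$, and rounding moves each block by at most $\sqrt{G_0T}/2$. The Gaussian norm bound and a union bound give $P(\vartheta\in\widehat U)\ge1-\delta$.

Condition on a pilot for which $\vartheta\in\widehat U$. The sum $\sum_gs_{jg}(Y^m_g)$ is an $n_j$-Lipschitz function of a Gaussian vector with identity covariance. It deviates from its mean by more than $tn_j$ with probability at most $2e^{-t^2/2}$. Apply (5) with $e_j$ equal to the bias of $S_j$ at $\vartheta$. The conditional simultaneous coverage is then at least $1-\alpha+\delta$, which proves (i).

*Part (ii).* If $\vartheta\in\widehat U\cap\mathcal N_{1/2}$, each block of each panel in $\widehat U$ is within $2\varrho\sigma_g+r_g/2\le r_g$ of the reference. Thus $\widehat U\subset\mathcal N$, and every family certified on $\mathcal N$ is certified on $\widehat U$.

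The array $Y^m$ is the standardized experiment with all noise levels multiplied by $\sqrt{1+\kappa^2}\to1$. Rule (9) for that experiment is additive, with
$$|\lambda_1|=v+o(v+\mathfrak f),\qquad b_1\le(1+\eta)\mathfrak f+o(v+\mathfrak f),\qquad n_1=o(v+\mathfrak f).$$
For fixed large $t$, put $\alpha'=\alpha-\delta-2e^{-t^2/2}$. The half-length $h_{\alpha'}(|\lambda_1|,b_1)+tn_1$ satisfies (5). The reported half-length exceeds it by at most $\iota$. Pass to the limit, and then let $\eta\downarrow0$ and $t\to\infty$.

*Part (iii).* Rule (9) now has $b_j+n_j=o(v_j)$ and $|\lambda_j|/v_j\to1$ for each target. Pass to a subsequence along which the correlation matrix of the $\lambda_j^\top\xi$ converges. The limiting maximum has a continuous distribution function that is strictly increasing on $(0,\infty)$.

For each $\epsilon>0$, the half-lengths $(c^{\max}+\epsilon)v_j$ therefore eventually satisfy (5) on $\mathcal N$ with a fixed large $t$. With probability tending to one, the half-lengths $(c^{\max}+2\epsilon)\hat v_j$ are larger and $\widehat U\subset\mathcal N$. They are then certified on $\widehat U$, and the claim follows. ∎

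### B.5 Proof of Proposition 2

Use (9) with fixed $\eta$. Its variance bound needs only independence and second moments. The term $\lambda^\top\varepsilon/|\lambda|$ is asymptotically normal by the Lindeberg theorem. It remains to bound the bias.

Let $\chi(z)=Ee^{iz^\top\varepsilon_g}$ for complex $z$, and write $\omega=\omega'_j\ge1/2$ and $\epsilon_g=\omega^3/\sqrt{N_g}$. By assumption, $\max_g\epsilon_g\to0$. Expanding the logarithm of each factor of $\chi$ gives
$$\chi(\omega z)e^{\omega^2z^\top z/2}=1+O(\epsilon_g)\qquad(|z|\le3).$$
By Cauchy's estimates, the derivatives up to order $T+2$ of
$$\psi(t)\{\chi(\omega t)e^{\omega^2|t|^2/2}-1\}$$
are $O(\epsilon_g)$. This function vanishes at zero. Its inverse transform $u$ thus satisfies $\int u=0$ and $\int|y||u(y)|\,dy=O(\epsilon_g)$. Hence
$$|E(\tilde p_g*K^\omega)(y+\varepsilon_g)-\tilde p_g(y)|=|(\tilde p_g*u_\omega)(y)|\le C\epsilon_g/\omega.$$
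The additional bias of (9) is $o(\mathfrak f)$. ∎

## C The Two-Donor Design

Let $l\in[-1,1]$ be the difference of the two time weights. Their criterion is $2(l-2)^2+\zeta_2(1+l^2)/2$. Its derivative at $l=1$ is $\zeta_2-4<0$, so the time weights are $(1,0)$ near $c^0$.

If $l$ instead denotes the difference of the donor weights, their criterion is
$$2\{l-(x_{(1)}-x_{(2)})/2\}^2+\zeta_1(1+l^2)/2.$$
Minimizing over $[-1,1]$ gives (6). The unconstrained minimizer is smooth in $(x,c)$. At the face, the joint directional derivative therefore has the form
$$\varphi'(h,k)=\Lambda(h,k)+\tfrac12\kappa_0|h_{(1)}-h_{(2)}+b^\top k|,$$
for a linear map $\Lambda$ and a vector $b$.

Adding a linear function does not change $\beta$. Also, $\beta(|z^\top\cdot|)=|z|\beta_*$. One inequality follows by extending a univariate approximant along the directions orthogonal to $z$, and the other by restricting an approximant to the line spanned by $z$. This gives $\bar\beta$.

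In both risk formulas of Section 4, $a_j=O(s/G)$ and $\sum_ja_j\asymp s$. The ranks $j\le G/\log G$ contribute $O(s/\log G)$ to $\mathfrak f$. Hence $\mathfrak f\sim\sum_ja_j/\sqrt{\log G}$, which dominates $v=O(s/\sqrt G)$.

*Proof of Proposition 3.* Take $x_g=x_g^0$ when $\ell_g>0$ and $x_g=x_g^0+s(1,0,0)$ otherwise. Write $h_g=(x_g-x_g^0)/s$. As $s\to0$, the plug-in error divided by $s$ converges to
$$E_G=\sum_g\ell_g\{\varphi'(h_g+\varepsilon_g,\rho\varepsilon_0)-\varphi'(h_g,0)\}.$$

The observed panel is within $O_p(s)$ of the reference, whereas the numerical step is of larger order than $s$ and tends to zero. As in Proposition 1(iii) of HN, Hadamard directional differentiability makes the scaled bootstrap law converge in probability to the law of
$$B_G=\sum_g\ell_g\varphi'(\varepsilon_g,\rho\varepsilon_0).$$
Since $\sum_g\ell_g=0$, this variable has conditional mean zero given $\varepsilon_0$. Its conditional variance is $O(1/G)$. The upper limit of the coverage is therefore at most $P(|E_G|\le C/\sqrt G)$.

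Put $Z=\varepsilon_{1(1)}-\varepsilon_{1(2)}+\rho b^\top\varepsilon_0$. By the conditional law of large numbers,
$$E_G\to_p\tfrac14\kappa_0\,E(1+|Z|-|1+Z|\mid\varepsilon_0).$$
The integrand is nonnegative, and it is positive when $Z<0$. The limit is thus positive almost surely, so $P(|E_G|\le C/\sqrt G)\to0$. ∎

## References

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA* 105.

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G., and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review* 111.

Armstrong, T., and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Bei, X., and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Berger, R., and Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

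Butucea, C., and Tsybakov, A. (2008). Sharp optimality in density deconvolution with dominating bias. *Theory of Probability and Its Applications* 52.

Cai, T., and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Canen, N., and Song, K. (2025). Simple inference on a simplex-valued weight. arXiv:2501.15692.

Cattaneo, M., Feng, Y., Palomba, F., and Titiunik, R. (2025). Uncertainty quantification in synthetic controls with staggered treatment adoption. arXiv:2210.05026.

Collier, O., and Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Fang, Z., and Santos, A. (2019). Inference on directionally differentiable functions. *Review of Economic Studies* 86.

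Hirano, K., and Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hong, H., and Li, J. (2018). The numerical delta method. *Journal of Econometrics* 206.

Hoshino, T., and Nakakita, M. (2026). Shared-donor inference for fixed-set heterogeneity in synthetic difference-in-differences. arXiv:2607.08324.

Ignatiadis, N., and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *JASA* 117.

Kline, P., Saggio, R., and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lubinsky, D. (2007). On the Bernstein constants of polynomial approximation. *Constructive Approximation* 25.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

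Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stefanski, L., and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics* 21.
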